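\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cid}{C_{\mathrm{id}}}
\newcommand{\simcid}{C_{\mathrm{id}}^{\mathrm{sim}}}
\newcommand{\amcid}{C_{\mathrm{id}}^{\mathrm{am}}}
\newcommand{\cea}{C_{\mathrm{ea}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}
\title{The Identification Capacity of the Quantum Multiple Access Channel:\\
An Outer Bound and the Exact Amortized Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
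\maketitle

\begin{abstract}
We study message identification with vanishing errors over finite dimensional, memoryless multiple access channels with any number of quantum senders and unrestricted decoders. We prove that the identification capacity region is contained in the entanglement-assisted transmission region. The two regions agree wherever each rate exceeds the logarithm of its sender's input dimension. They agree everywhere for classical-quantum channels, which recovers a theorem of Boche and Diadamo, and for dephasing channels that dephase no sender completely. If noiseless side qubits are allowed and charged at their identification rate, equality holds for every channel.
\end{abstract}

\section{Introduction}

A receiver who decodes a message must name it. A receiver who identifies has a candidate in mind and need only say whether that candidate was sent. Ahlswede and Dueck \cite{AD} found that the number of identifiable messages grows doubly exponentially with the blocklength, at a rate equal to the transmission capacity. For classical-quantum channels, L\"ober \cite{L} proved the same for simultaneous codes, whose tests all come from one measurement, and Ahlswede and Winter \cite{AW} removed that restriction. The classical multiple access channel was treated by Steinberg \cite{St} and Oohama \cite{O}. Boche and Diadamo \cite{BD} showed that, for two classical senders and a quantum receiver, the simultaneous identification region is the transmission region.

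Quantum inputs change the answer, since a noiseless qubit has identification capacity two \cite{W04}. For one sender, Hayden and Winter \cite{HW} built codes that reach the entanglement-assisted capacity $C_E$ without shared entanglement. Their codes need either low noise or a noiseless side channel whose contribution is subtracted, which is called amortization. Singh \cite{S2} recently proved that $C_E$ is a strong converse bound for one sender, and that the bound can be strict.

We extend the theorem of Boche and Diadamo to quantum inputs, any number of senders and arbitrary decoders. The transmission region in their theorem is replaced by the entanglement-assisted region of \cite{HDW,Shi}, which is the same set when the inputs are classical. Theorem \ref{main} shows that this region is an outer bound for every finite dimensional memoryless channel, and that it is exactly the amortized identification region. Without a side channel, it is attained at all rates above the logarithms of the input dimensions, and in full for two classes of channels. Our converse is for vanishing errors. We do not determine the unamortized region of every channel, nor the simultaneous region for quantum inputs.

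The single-sender results do not give these statements. Merging two senders bounds $\log\log(N_1N_2)$, which controls the larger rate and not the sum. Running two identification codes one after the other does not add their rates either, so corner points cannot simply be time-shared.

For achievability we use random mixed states, as in \cite{W04}, and the principle of \cite{HW} that identification is possible when the environment forgets the input. We treat all senders at once with the telescoping expansion of Colomer and Winter \cite{CW}, and select the codebooks in order of increasing size.

For the converse we bound the rates one at a time and add the bounds using the independence of the senders, as Steinberg does. The main new step is a counting lemma in terms of a conditional mutual information of the code itself. It uses Singh's Gaussian width method \cite{S1,S2}, applied to a piece of the channel cut out by spectral projections.

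\section{Review of Message Transmission}

\begin{notation}
Hilbert spaces are finite dimensional and $\log$ has base two. We write $\pi$ for a maximally mixed state, $H$ and $I$ for von Neumann entropy and mutual information, and $\{X\ge t\}$ for a spectral projection. For $S\subseteq[s]=\{1,\dots,s\}$, $M_S$ is the collection of systems $M_j$, $j\in S$. For positive operators, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. By Uhlmann's theorem, this is the largest overlap of two purifications.
\end{notation}

\begin{definition}[Quantum multiple access channel]
A quantum multiple access channel (QMAC) is a completely positive, trace preserving map $\N:A_1\cdots A_s\to B$, used memorylessly. We put $d_j=\dim A_j$ and fix an isometric dilation with environment $E$. A classical-quantum (CQ) channel $W$ is identified with the QMAC $\rho\mapsto\sum_x\bra{x}\rho\ket{x}\,W(x)$, where $x=(x_1,\dots,x_s)$.
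\end{definition}

\begin{definition}[Channel state]
A channel state $\omega$ on $k$ uses is the pure state on $M_{[s]}B^kE^k$ obtained by applying the dilation of $\N^{\otimes k}$ to a product of pure states $\varphi_j$ on $M_jA_j^k$. We set
\[
I_S(\omega)=I(M_S;B^k|M_{S^c})_\omega .
\]
\end{definition}

For a CQ channel, $C(W)$ denotes the transmission capacity region under the average error criterion. By Winter's theorem \cite{W01}, it is the closed convex hull of the $R\ge0$ that satisfy $\sum_{j\in S}R_j\le I(X_S;B|X_{S^c})$ for all $S$, for some independent inputs $X_1,\dots,X_s$.

\section{Entanglement-Assisted Capacity Region}

\begin{definition}
$\cea(\N)$ is the closure of the set of $R\in\mathbb{R}^s_{\ge0}$ for which some $k$ and some channel state $\omega$ on $k$ uses satisfy
\begin{equation}\label{polytope}
\sum_{j\in S}R_j\le \frac1k I_S(\omega)\qquad\text{for all }S\subseteq[s].
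\end{equation}
\end{definition}

This is the transmission capacity region when each sender shares unlimited entanglement with the receiver (\cite{HDW} for $s=2$, \cite{Shi} in general). Our proofs use only the formula.

Since the $M_j$ are independent and $\omega$ is pure,
\begin{equation}\label{entropies}
I_S-\sum_{j\in S}H(M_j)=H(M_{S^c}B^k)-H(M_{[s]}B^k)=H(M_SE^k)-H(E^k).
\end{equation}
The chain rule and strong subadditivity show that $S\mapsto I_S$ is nondecreasing and submodular, and that
\begin{equation}\label{basic}
\sum_{j\in S}I(M_j;B^k)\le I_S,\qquad I_{\{j\}}\le2H(M_j),\qquad I_{[s]}-I_{[s]\setminus\{j\}}=I(M_j;B^k).
\end{equation}
By monotonicity, if a real vector satisfies (\ref{polytope}), then so does its positive part.

\begin{notation}
For $q\in\mathbb{N}_0^s$, let $\N_q$ be $\N$ in parallel with noiseless systems $\tilde A_j$ of $q_j$ qubits from sender $j$ to the receiver.
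\end{notation}

\begin{lemma}[Side channels]\label{side}
For $R\ge0$, we have $R+2q\in\cea(\N_q)$ if and only if $R\in\cea(\N)$.
\end{lemma}

\begin{proof}
Maximally entangled inputs to the side channels add $2k\sum_{j\in S}q_j$ to $I_S$. This proves the ``if'' direction. Conversely, a channel state $\omega$ of $\N_q$ becomes a channel state $\omega'$ of $\N$ when $M_j\tilde A_j^k$ is regarded as the $j$th reference. Then
\[
I_S(\omega)=I(M_S;\tilde A^k_{[s]}|M_{S^c})+I(M_S;B^k|M_{S^c}\tilde A^k_{[s]})\le 2k\sum_{j\in S}q_j+I_S(\omega'),
\]
because the first term equals $I(M_S;\tilde A_S^k)$ by independence. So if $x$ satisfies (\ref{polytope}) for $\omega$, then $(x-2q)_+$ satisfies it for $\omega'$. Let $x\to R+2q$.
\end{proof}

\begin{lemma}[Classical inputs]\label{cq}
For a CQ channel, $\cea(W)\subseteq C(W)$.
\end{lemma}

\begin{proof}
Let $X_j$ be the outcome of measuring sender $j$'s $k$ inputs. The $X_j$ are independent, and $M_j$ can be prepared from $X_j$. By data processing,
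\[
I_S=I(M_S;B^kM_{S^c})\le I(X_S;B^kX_{S^c})=I(X_S;B^k|X_{S^c}).
\]
Now apply Winter's theorem to $W^{\otimes k}$.
\end{proof}

\section{Message Identification}

\begin{definition}[ID-code]
A $(k,N_1,\dots,N_s)$-ID-code consists of states $\rho_{j,m_j}$ on $A_j^k$, $m_j\in[N_j]$, and a test $0\le D_m\le\one$ on $B^k$ for each tuple $m=(m_1,\dots,m_s)$. With $\sigma_m=\N^{\otimes k}(\bigotimes_j\rho_{j,m_j})$, its errors are
\[
e_1=\max_m\,(1-\tr\sigma_mD_m),\qquad e_2=\max_{m\ne m'}\tr\sigma_{m'}D_m .
\]
It is simultaneous if there are a POVM $(E_{z_1\dots z_s})$ and sets $\mathcal{Z}_{j,m_j}$ such that $D_m$ is the sum of the $E_z$ over $z\in\prod_j\mathcal{Z}_{j,m_j}$.
\end{definition}

\begin{definition}[ID capacity regions]
A vector $R\ge0$ belongs to $\cid(\N)$ if, for all $\epsilon,\delta>0$ and all large $k$, there is an ID-code with $e_1,e_2\le\epsilon$ and $N_j\ge\lfloor2^{2^{k(R_j-\delta)}}\rfloor$ for every $j$. Allowing only simultaneous codes defines $\simcid(\N)$. As in \cite{HW}, the amortized region charges each side qubit at rate two:
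\[
\amcid(\N)=\{R\ge0:\ R+2q\in\cid(\N_q)\text{ for some }q\in\mathbb{N}_0^s\}.
\]
\end{definition}

For a CQ channel with two senders, the first two regions are those of \cite{BD}, except that the floor lets a sender of rate zero have a single message. Clearly $\simcid\subseteq\cid\subseteq\amcid$. Also, $\cid$ is closed, and lowering a rate keeps a point in $\cid$.

\begin{definition}[Coherent QMAC]
A QMAC is coherent if, for every $j$, the inequality $I(M_j;B^k)\ge H(M_j)$ holds for all $k$ and all channel states, and is strict for at least one of them.
\end{definition}

\begin{theorem}\label{main}
For every QMAC $\N$,
\[
\cid(\N)\subseteq\amcid(\N)=\cea(\N),
\]
and any fixed $q$ with $q_j>\log d_j$ for all $j$ attains the whole amortized region. Without side channels, the following hold.
\begin{enumerate}
\item[(a)] Every $R\in\cea(\N)$ with $R_j>\log d_j$ for all $j$ belongs to $\cid(\N)$.
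\item[(b)] If $\N$ is coherent, then $\cid(\N)=\cea(\N)$.
\item[(c)] For a CQ channel, $\simcid(W)=\cid(W)=\amcid(W)=C(W)$.
\end{enumerate}
\end{theorem}

For $s=2$, the equality of the first and last regions in (c) is the main theorem of \cite{BD}. Examples of coherent channels are given in Section \ref{equality}.

\section{Proof of Achievability}

\begin{theorem}\label{ach}
Let $\omega$ be a channel state on $l$ uses. Suppose that $x_j\ge H(M_j)_\omega$ for all $j$, and that $\sum_{j\in S}x_j<I_S(\omega)$ for all $S\ne\emptyset$. Then $x/l\in\cid(\N)$.
\end{theorem}

\begin{lemma}[Moments]\label{moments}
Let $\psi,\psi'$ be uniformly random unit vectors in $\mathbb{C}^g\otimes\mathbb{C}^a$ that are either equal or independent. Let $\Gamma,\Gamma'$ be their $g\times a$ coefficient matrices multiplied by $\sqrt a$. Then $\E\,\Gamma Y\Gamma'^*$ is $(\tr Y)\pi$ in the first case and $0$ in the second. Put $\Theta(Y)=\Gamma Y\Gamma'^*-\E\,\Gamma Y\Gamma'^*$. For any operator $Y$ on $\mathbb{C}^a\otimes\mathcal{H}$, with $\Theta$ acting on the first factor,
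\[
\E\|\Theta(Y)\|_1\le2\|Y\|_1,\qquad \E\|\Theta(Y)\|_2^2\le\|Y\|_2^2 .
\]
\end{lemma}

\begin{proof}
Put $n=ga$. The means follow from $\E\ket{\psi}\bra{\psi}=\one/n$ and $\E\psi=0$. Since $\E\,\Gamma^*\Gamma=\one$, Cauchy--Schwarz gives $\E\|\Gamma y\|\|\Gamma'y'\|\le\|y\|\|y'\|$. Applying this to a singular value decomposition of $Y$ gives $\E\|\Gamma Y\Gamma'^*\|_1\le\|Y\|_1$, and hence the first bound.

For the second bound we may work block by block, so assume $\mathcal{H}=\mathbb{C}$. The $(u,v)$ entry of $\Gamma Y\Gamma'^*$ is $a\bra{\psi'}X\ket{\psi}$, where $X=\ket{v}\bra{u}\otimes Y^T$. The second moment of $\bra{\psi'}X\ket{\psi}$ is $(\|X\|_2^2+|\tr X|^2)/(n(n+1))$ in the first case and $\|X\|_2^2/n^2$ in the second. In both cases its variance is at most $\|Y\|_2^2/n^2$. Summing over the $g^2$ entries proves the bound.
\end{proof}

We now construct the random code. Treating $l$ uses as one, and leaving any remaining uses idle, we may assume $l=1$ and $\dim M_j\le d_j$. All $x_j$ are positive, since $x_j<I_{\{j\}}\le2x_j$.

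In the Schmidt basis of $\varphi_j$, let $P_j$ project $M_j^k$ onto a most probable type class. Its probability is $p_j\ge(k+1)^{-d_j}$. Its type therefore converges to the Schmidt distribution, and its rank $a_j$ satisfies $\frac1k\log a_j\to H(M_j)$. The vector $p_j^{-1/2}P_j\varphi_j^{\otimes k}$ is maximally entangled between the range of $P_j$ and a subspace $K_j\subseteq A_j^k$. Put
\[
P=\bigotimes_jP_j,\qquad p=\prod_jp_j,\qquad \ket{\hat\omega}=p^{-1/2}P\ket{\omega}^{\otimes k}.
\]
Note that $1/p$ is polynomially bounded in $k$.

Sender $j$ prepares a uniformly random unit vector $\psi_j\in G_j\otimes K_j$ and discards $G_j$, whose dimension is $g_j=\lceil2^{k(x_j-H(M_j))}\rceil$. Thus $n_j=g_ja_j$ satisfies $\frac1k\log n_j\to x_j$. After the dilated channel, the state on $G_{[s]}B^kE^k$ is $\ket{\Psi}=(\bigotimes_j\Gamma_j)\ket{\hat\omega}$, with $\Gamma_j$ as in Lemma \ref{moments}.

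For $S\subseteq[s]$, obtain $\Psi'$ from $\Psi$ by resampling the $\psi_j$ with $j\in S$ independently. Define
\[
Z_S=\tr_{B^k}\ket{\Psi}\bra{\Psi'},\qquad \Omega=\pi_{G_{[s]}}\otimes\hat\omega_{E^k}.
\]

\begin{lemma}[Decoupling]\label{dec}
For all sufficiently small $\zeta>0$ and all large $k$, we have $\E\|Z_\emptyset-\Omega\|_1\le2^{-\zeta k}$, and $\E\|Z_S\|_1\le2^{-\zeta k}$ for $S\ne\emptyset$.
\end{lemma}

\begin{proof}
Split each map $Y\mapsto\Gamma_jY\Gamma_j'^*$ into its mean and $\Theta_j$, as in \cite{CW}. With $\Theta_T=\bigotimes_{j\in T}\Theta_j$,
\[
Z_S=\sum_{T\supseteq S}\Theta_T(\hat\omega_{M_T^kE^k})\otimes\pi_{G_{T^c}} .
\]
The term $T=\emptyset$ is $\Omega$. It suffices to show that each other term has exponentially small expected trace norm.

Fix $T\neq\emptyset$. By (\ref{entropies}) there is $\delta>0$ with
\[
\sum_{j\in T}(x_j-H(M_j))\le H(M_TE)-H(E)-4\delta .
\]
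Define
\[
\Pi_E=\{\omega_E^{\otimes k}\ge2^{-k(H(E)+\delta)}\},\qquad \Pi_T=\{\omega_{M_TE}^{\otimes k}\le2^{-k(H(M_TE)-\delta)}\}.
\]
By the Chernoff bound, both projections have probability exponentially close to one in $\omega^{\otimes k}$. Since $\Pi_E$ commutes with $P$, the vector $\ket{y}=p^{-1/2}\Pi_EP\,\Pi_T\ket{\omega}^{\otimes k}$ is exponentially close to $\ket{\hat\omega}$. Its marginal $Y$ on $M_T^kE^k$ is therefore exponentially close to $\hat\omega_{M_T^kE^k}$ in trace norm. With $P_T=\bigotimes_{j\in T}P_j$, we also have
\[
Y\le p^{-1}\,\Pi_EP_T\,\Pi_T\,\omega_{M_TE}^{\otimes k}\,\Pi_T\,P_T\Pi_E ,
\]
so $\|Y\|_2^2\le\|Y\|_\infty\tr Y\le p^{-2}2^{-k(H(M_TE)-\delta)}$.

The operator $\Theta_T(Y)$ acts on a space of dimension at most $2^{k(H(E)+\delta)}\prod_{j\in T}g_j$. The maps $\Theta_j$ are independent, so Lemma \ref{moments} can be applied to one sender at a time. Together with Cauchy--Schwarz, it gives
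\[
\E\|\Theta_T(\hat\omega_{M_T^kE^k})\|_1\le2^s\|\hat\omega_{M_T^kE^k}-Y\|_1+2^{s/2}p^{-1}2^{-k\delta}.\qedhere
\]
\end{proof}

The next step passes from averages to all messages. We use L\'evy's lemma \cite[Ch.~5]{V}: there is an absolute $c_0>0$ such that every $2$-Lipschitz function $f$ on the unit sphere of $\mathbb{C}^n$ satisfies $\Pr(f>\E f+t)\le2e^{-c_0nt^2}$.

\begin{lemma}[Selection]\label{select}
Take $\zeta$ as in Lemma \ref{dec}, with $2\zeta<\min_jx_j$. Put $t=2^{-\zeta k}$, $\epsilon_k=(2s+1)t$ and $N_j=\lfloor\exp(c_0n_jt^2/4s)\rfloor$. For large $k$ there are unit vectors $\psi_{j,m_j}\in G_j\otimes K_j$, $m_j\in[N_j]$, whose output vectors $\Psi_m$ and output states $\sigma_m$ satisfy
\begin{equation}\label{good}
\big\|\tr_{B^k}\ket{\Psi_m}\bra{\Psi_m}-\Omega\big\|_1\le\epsilon_k,\qquad F(\sigma_m,\sigma_{m'})\le\epsilon_k\qquad\text{for all }m\ne m'.
\end{equation}
\end{lemma}

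\begin{proof}
Draw all vectors independently and uniformly. Fix $S$, and let $f=\|Z_S\|_1$, or $f=\|Z_\emptyset-\Omega\|_1$ if $S=\emptyset$. This is a function of at most $2s$ independent vectors, and it is $2$-Lipschitz in each. Order its arguments so that their dimensions $n_{(1)}\le n_{(2)}\le\cdots$ are nondecreasing. Let $f_i$ be the conditional expectation of $f$ given the first $i$ arguments. L\'evy's lemma gives
\[
\Pr(f_i-f_{i-1}>t)\le2\exp(-c_0n_{(i)}t^2).
\]

This event involves only the first $i$ arguments. By the ordering, they can be filled with distinct codebook entries in at most $\exp(c_0n_{(i)}t^2/2)$ ways. A union bound over these choices, over $i$ and over $S$ gives total probability at most $2^{s+2}s\exp(-c_0t^2\min_jn_j/2)$, which tends to zero.

Outside these events, $f\le\E f+2st\le\epsilon_k$ for every $S$ and every choice of entries. Finally, Uhlmann's theorem gives $\|Z_S\|_1=F(\sigma_m,\sigma_{m'})$ when $m$ and $m'$ differ exactly on $S$.
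\end{proof}

\begin{proof}[Proof of Theorem \ref{ach}]
Take the states of Lemma \ref{select}. Their rates $\frac1k\log\log N_j$ tend to $x_j-2\zeta$, and $\zeta$ can be arbitrarily small. It remains to construct the tests.

Let $\xi=\zeta/2$, and let $\Pi$ project onto the eigenvalues of $\omega_E^{\otimes k}$ between $2^{-k(H(E)+\xi)}$ and $2^{-k(H(E)-\xi)}$. Then $\nu_k=p^{-1}\tr[(\one-\Pi)\omega_E^{\otimes k}]$ tends to zero. Define
\[
b=2^{kH(E)}\prod_jg_j,\qquad t_-=\frac{2^{-2k\xi}}{b},\qquad t_+=\frac{2^{k\xi}}{pb},\qquad D_m=\{\sigma_m\ge t_-\}.
\]
We have $\hat\omega_{E^k}\le p^{-1}\omega_E^{\otimes k}$. Hence $\Omega$ has weight at least $1-\nu_k$ on $\one\otimes\Pi$, whose rank is at most $b2^{k\xi}$, and also $\tr(\Omega-t_+)_+\le\nu_k$.

The state $\sigma_m$ has the same nonzero eigenvalues as $\tr_{B^k}\ket{\Psi_m}\bra{\Psi_m}$. By (\ref{good}), its $\lfloor b2^{k\xi}\rfloor$ largest eigenvalues sum to at least $1-\nu_k-\epsilon_k$, and $\tr(\sigma_m-t_+)_+\le\nu_k+\epsilon_k$. The first fact gives
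\[
e_1\le\nu_k+\epsilon_k+b2^{k\xi}t_-=\nu_k+\epsilon_k+2^{-k\xi}.
\]
For the second error, use $\sigma_{m'}\le(\sigma_{m'}-t_+)_++\sqrt{t_+\sigma_{m'}}$ and $D_m\le\sqrt{\sigma_m/t_-}$. For $m\neq m'$,
\[
\tr\sigma_{m'}D_m\le\nu_k+\epsilon_k+\sqrt{t_+/t_-}\,\tr\big(\sqrt{\sigma_{m'}}\sqrt{\sigma_m}\big)\le\nu_k+\epsilon_k+p^{-1/2}2^{3k\zeta/4}\epsilon_k .
\]
Both bounds tend to zero.
\end{proof}

For classical senders we use the construction of Ahlswede and Dueck \cite{AD}, which \cite{BD} adapts to two senders.

\begin{lemma}[Transformator lemma]\label{trans}
For a CQ channel, $C(W)\subseteq\simcid(W)$.
\end{lemma}

\begin{proof}
Let $R\in C(W)$, $\epsilon>0$ and $r\ge3$. Take a transmission code with rates close to $R$, message sets $[L_j]$ and average error at most $\epsilon$. Every sender transmits a uniformly random $u_j\in[L_j]$. A sender with $R_j=0$ has only one identification message.

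If $R_j>0$, two input tuples that differ only in position $j$ give different outputs. By repetition, while the others send fixed letters, sender $j$ can thus transmit a symbol of $[r]$ with maximal error $\epsilon$ in a bounded number of further uses. By the Gilbert--Varshamov bound, there are $2^{c(r)L_j}$ functions $[L_j]\to[r]$, with $c(r)>0$, any two of which agree on at most $2L_j/r$ points. These are the identification messages of sender $j$, who appends the value of the chosen function at $u_j$.

The receiver decodes everything and accepts $m$ if each decoded pair lies on the graph of $m_j$. This code is simultaneous, with $e_1\le(s+1)\epsilon$ and $e_2\le(s+1)\epsilon+2/r$. Its identification rates are asymptotically those of the transmission code.
\end{proof}

\section{Proof of Converse}

We use two facts about a standard Gaussian vector $\Xi$ in a Euclidean space. If a finite set $\mathcal{Z}$ has pairwise distances greater than $\epsilon$, then Sudakov's inequality \cite[Thm.~7.4.1]{V} gives
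\begin{equation}\label{sudakov}
\ln|\mathcal{Z}|\le C_0\,\epsilon^{-2}\Big(\E\max_{z\in\mathcal{Z}}\langle\Xi,z\rangle\Big)^2,
\end{equation}
with $C_0$ absolute. If $\mathcal{L}$ is a linear map into the Hermitian $d\times d$ matrices, then \cite[Thm.~4.6.1]{T}
\begin{equation}\label{tropp}
\E\lambda_{\max}(\mathcal{L}(\Xi))\le\sqrt{2\,\|\E\,\mathcal{L}(\Xi)^2\|_\infty\ln d}\,.
\end{equation}

\begin{definition}\label{Jdef}
Let $\M:A\to B$ be a channel with complementary channel $\M^c$. Let $\rho_1,\dots,\rho_N$ be states on $A$ with average $\bar\rho$ and outputs $\sigma_i=\M(\rho_i)$. Put
\[
J=H(\bar\rho)-H(\M^c(\bar\rho))+\frac1N\sum_iH(\sigma_i).
\]
Choose purifications $\psi_i$ of $\rho_i$ on $A'A$. The code state is
\[
\ket{\varphi}=N^{-1/2}\sum_i\ket{i}_U\ket{i}_{U'}\ket{\psi_i}_{A'A}.
\]
\end{definition}

Write $M'=U'A'$ and $M=UM'$. After applying $\M$ to the code state,
\begin{equation}\label{J}
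J=I(M;B)-I(U;B)=I(M';B|U)\ge0 .
\end{equation}

\begin{lemma}[Counting lemma]\label{count}
For every integer $L\ge1$ there are constants $\mu_L>0$ and $C_L$, depending only on $L$, with the following property. In Definition \ref{Jdef}, suppose that $F(\sigma_i,\sigma_{i'})\le\mu_L$ for all $i\ne i'$. Then, with $\Delta=1+\log(\dim A\dim B)$,
\[
\log N\le C_L\,\Delta\,2^{J+4\Delta/L}.
\]
\end{lemma}

\begin{proof}
Put
\[
w=\frac{\Delta}{L},\qquad \eta=\frac1{14L},\qquad \kappa=\frac{\eta^{3/2}}{2(L+1)},\qquad \mu_L=\frac{\kappa^2}{2}.
\]
Let $V:A\to BE$ be a dilation of $\M$ with $\dim E\le\dim A\dim B$, and let $\Psi_i=V\psi_i$.

\emph{Step 1: a common threshold.} The states
\[
\tilde\rho=\tfrac12(\bar\rho+\pi_A),\qquad \tilde\tau=\tfrac12(\M^c(\tilde\rho)+\pi_E),\qquad \tilde\sigma_i=\tfrac12(\sigma_i+\pi_B)
\]
have their eigenvalues in $[2^{-\Delta},1]$. So the observables
\[
\alpha=\lceil-w^{-1}\log\tilde\rho\rceil,\qquad \varepsilon=\lfloor-w^{-1}\log\tilde\tau\rfloor,\qquad \beta_i=\lceil-w^{-1}\log\tilde\sigma_i\rceil
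\]
take values in $\{0,\dots,L\}$. Using $\tilde\rho\ge\bar\rho/2$, $\tilde\sigma_i\ge\sigma_i/2$ and the nonnegativity of relative entropy,
\[
\tr\bar\rho\alpha\le\frac{H(\bar\rho)+1}{w}+1,\qquad \tr\sigma_i\beta_i\le\frac{H(\sigma_i)+1}{w}+1,\qquad \tr\M^c(\bar\rho)\varepsilon\ge\frac{H(\M^c(\bar\rho))}{w}-1 .
\]
Let $r=\lceil(J+2)/w\rceil+4$ and $\gamma_i=\varepsilon-\beta_i+r$, an observable on $BE$. Since $J\le\Delta-1$, we have $r\le2L+4$ and $\gamma_i\le7L$.

For a uniformly random $i$, let $X$ be the outcome of $\alpha$ in $\psi_i$. In a separate experiment, let $Y$ be the outcome of $\gamma_i$ in $\Psi_i$. The bounds above give
\[
1\le\E Y-\E X\le\sum_{\theta=1}^{7L}\big(\Pr(Y\ge\theta)-\Pr(X\ge\theta)\big).
\]
Hence some $\theta$ satisfies $\Pr(X<\theta)+\Pr(Y\ge\theta)\ge1+2\eta$. Define
\[
P=\{\alpha<\theta\},\qquad Q_i=\{\gamma_i\ge\theta\},\qquad u_i=\|P\psi_i\|^2,\qquad v_i=\|Q_i\Psi_i\|^2 .
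\]
Since $u_i+v_i\le2$, at least $\eta N$ indices satisfy $u_i+v_i\ge1+\eta$.

\emph{Step 2: a common piece of the channel.} Fix such an index and drop the subscript on $u,v$. The vectors $VP\psi_i$ and $Q_i\Psi_i$ have components $u$ and $v$ along $\Psi_i$. Their components orthogonal to $\Psi_i$ have norms $\sqrt{u(1-u)}$ and $\sqrt{v(1-v)}$. Therefore
\[
|\bra{\Psi_i}Q_iVP\ket{\psi_i}|\ge uv-\sqrt{uv(1-u)(1-v)}=\frac{\sqrt{uv}\,(u+v-1)}{\sqrt{uv}+\sqrt{(1-u)(1-v)}}\ge\eta^{3/2}.
\]
Here the denominator is at most one, and $uv\ge u+v-1\ge\eta$.

Write $Q_i=\sum_{l=0}^L\Lambda_{i,l}\otimes\Pi_l$, where $\Pi_l=\{\varepsilon=l\}$ and $\Lambda_{i,l}=\{\beta_i\le l+r-\theta\}$. By the pigeonhole principle, there are a single $l$ and a set $\mathcal{I}$ of at least $\eta N/(L+1)$ indices such that
\[
|\bra{\Psi_i}\Lambda_iK\ket{\psi_i}|\ge2\kappa\quad(i\in\mathcal{I}),\qquad\text{where } \Lambda_i=\Lambda_{i,l},\quad K=\Pi_lVP .
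\]
The projection $\Lambda_i$ commutes with $\sigma_i$ and has rank at most $d=2^{w(l+r-\theta)}$. Put $\tau_i=\tr_E K\rho_iK^*$, which is positive with trace at most one. Uhlmann's theorem gives
\begin{equation}\label{overlap}
F(\Lambda_i\sigma_i\Lambda_i,\Lambda_i\tau_i\Lambda_i)\ge2\kappa\qquad(i\in\mathcal{I}).
\end{equation}

\emph{Step 3: a small net.} Let $\mathcal{Z}$ be a maximal subset of $\{\tau_i\}_{i\in\mathcal{I}}$ with pairwise Hilbert--Schmidt distances greater than $\kappa^2/\sqrt d$. Let $\Xi$ be a standard Gaussian vector in the space of Hermitian operators on $B$, and put $\mathcal{L}(\Xi)=K^*(\Xi\otimes\one)K$. Then $\tr\Xi\tau_i\le\lambda_{\max}(\mathcal{L}(\Xi))$ for every $i$. The identity $\E\,\Xi X\Xi=(\tr X)\one$ gives
\[
\E\,\mathcal{L}(\Xi)^2=K^*\big(\one_B\otimes\Pi_l\M^c(P)\Pi_l\big)K .
\]
We have $\|K\|_\infty\le1$ and
\[
P\le2^{w(\theta-1)}\tilde\rho,\qquad \M^c(\tilde\rho)\le2\tilde\tau,\qquad \Pi_l\tilde\tau\Pi_l\le2^{-wl}\one .
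\]
So $\|\E\,\mathcal{L}(\Xi)^2\|_\infty\le2^{1+w(\theta-1-l)}$. By (\ref{sudakov}), (\ref{tropp}) and $w(r-1)\le J+2+4w$,
\begin{equation}\label{net}
\ln|\mathcal{Z}|\le4C_0\kappa^{-4}\Delta\,2^{w(r-1)}\le16C_0\kappa^{-4}\Delta\,2^{J+4w}.
\end{equation}

\emph{Step 4: each net point serves few messages.} By maximality, each $i\in\mathcal{I}$ can be assigned a $\tau\in\mathcal{Z}$ with $\|\tau_i-\tau\|_2\le\kappa^2/\sqrt d$. The rank bound then gives $\|\Lambda_i(\tau_i-\tau)\Lambda_i\|_1\le\kappa^2$.

For positive operators with $\tr\sigma\le1$, H\"older's inequality and the Powers--St\o rmer inequality give
\[
|F(\sigma,X)-F(\sigma,X')|\le\|\sqrt X-\sqrt{X'}\|_2\le\|X-X'\|_1^{1/2}.
\]
Combining this with (\ref{overlap}) and $\Lambda_i\sigma_i\Lambda_i\le\sigma_i$, we obtain
\[
F(\sigma_i,\tau)\ge F(\Lambda_i\sigma_i\Lambda_i,\tau)=F(\Lambda_i\sigma_i\Lambda_i,\Lambda_i\tau\Lambda_i)\ge\kappa .
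\]

Suppose that $n\ge1$ indices are assigned the same $\tau$. Fix a purification $\chi$ of $\tau$, and choose purifications $\phi_i$ of these $\sigma_i$ with $\langle\chi|\phi_i\rangle\ge\kappa$. For $i\ne i'$ we have $|\langle\phi_i|\phi_{i'}\rangle|\le F(\sigma_i,\sigma_{i'})\le\kappa^2/2$. Thus
\[
n^2\kappa^2\le\Big\|\sum_i\phi_i\Big\|^2\le n+\frac{n^2\kappa^2}{2},
\]
so $n\le2/\kappa^2$. It follows that $\eta N/(L+1)\le2\kappa^{-2}|\mathcal{Z}|$. Since $J\ge0$ and $\Delta\ge1$, the lemma follows from (\ref{net}).
\end{proof}

\begin{theorem}\label{conv}
For every QMAC, $\cid(\N)\subseteq\cea(\N)$.
\end{theorem}

\begin{proof}
Let $R\in\cid(\N)$, and fix $L$ and $\delta>0$. For large $k$, take a code as in the definition of $\cid$, with $\sqrt{e_1}+\sqrt{e_2}\le\mu_L$. Monotonicity of the fidelity under the measurement $(D_m,\one-D_m)$ gives $F(\sigma_m,\sigma_{m'})\le\mu_L$ for $m\ne m'$.

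Let $\varphi_j$ be the code state of sender $j$, with reference $M_j=U_jM_j'$. Let $\omega$ be the resulting channel state, and put
\[
U=U_{[s]},\qquad J_j=I(M_j';B^k|U)_\omega .
\]
Fixing the messages of all senders other than $j$ gives a channel $A_j^k\to B^k$. Lemma \ref{count} applies to this channel and the states $\rho_{j,m_j}$.

When the $M_i'$ with $i\ne j$ are traced out, the corresponding $U_i$ are classical and uniform. By (\ref{J}), $J_j$ is therefore the average of $J$ over the fixed messages. Choose them so that $J\le J_j$. The lemma gives
\begin{equation}\label{single}
R_j-\delta\le\frac{J_j}{k}+\frac{4\log(d_j\dim B)}{L}+o(1)\qquad(k\to\infty).
\end{equation}
If $R_j\le\delta$, this holds simply because $J_j\ge0$.

Now fix $S\subseteq[s]$. For $j\in S$, let $T_j=S^c\cup\{i\in S:i<j\}$. The systems $U_iM_i'$ are independent, so $I(M_j';M_{T_j}'|U)=0$. Hence
\[
J_j\le I(M_j';B^kM_{T_j}'|U)=I(M_j';B^k|UM_{T_j}').
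\]
Summing with the chain rule,
\[
\sum_{j\in S}J_j\le I(M_S';B^k|U_SM_{S^c})\le I(M_S;B^k|M_{S^c})=I_S(\omega).
\]
Thus $(J_j/k)_j\in\cea(\N)$. This region is closed, and lowering a rate keeps a point in it. In (\ref{single}), let $k\to\infty$, then $L\to\infty$ and $\delta\to0$.
\end{proof}

\section{Equality of Capacity Regions}\label{equality}

We first determine when the two bounds meet, and then complete the main theorem.

\begin{lemma}\label{high}
If $R\in\cea(\N)$ and $R_j>\log d_j$ for all $j$, then $R\in\cid(\N)$.
\end{lemma}

\begin{proof}
For small $\delta>0$ there is a channel state on some number $l$ of uses for which $x_j=l(R_j-\delta)$ satisfies $\sum_{j\in S}x_j<I_S$ for all $S\ne\emptyset$. Moreover $x_j\ge l\log d_j\ge H(M_j)$. Apply Theorem \ref{ach} and let $\delta\to0$.
\end{proof}

\begin{lemma}\label{coh}
If $\N$ is coherent, then $\cea(\N)\subseteq\cid(\N)$.
\end{lemma}

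\begin{proof}
Let $R$ satisfy (\ref{polytope}) for $\omega$ on $k$ uses. Since $I_S$ is nondecreasing and submodular, the constraints define a polymatroid. Hence there is $x\ge kR$ with $\sum_{j\in S}x_j\le I_S(\omega)$ for all $S$, and with equality for $S=[s]$. By (\ref{basic}) and coherence,
\[
x_j\ge I_{[s]}-I_{[s]\setminus\{j\}}=I(M_j;B^k)\ge H(M_j).
\]
For each $j$, take a channel state for which the coherence inequality is strict, and let $\omega_0$ be the tensor product of these states, on $k_0$ uses. For $\omega_0$ the inequality is strict for all $j$ at once. Choose $y_j$ with $H(M_j)_{\omega_0}<y_j<I(M_j;B^{k_0})_{\omega_0}$.

By (\ref{basic}) and additivity, $nx+y$ satisfies the hypotheses of Theorem \ref{ach} for $\omega^{\otimes n}\otimes\omega_0$. So $(nx+y)/(nk+k_0)\in\cid(\N)$. Letting $n\to\infty$ gives $x/k\in\cid(\N)$, and hence $R\in\cid(\N)$. Taking the closure completes the proof.
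\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{conv} for $\N_q$, followed by Lemma \ref{side}, gives $\amcid(\N)\subseteq\cea(\N)$.

Conversely, let $R\in\cea(\N)$ and $q_j>\log d_j$ for all $j$. Then $R+2q\in\cea(\N_q)$ by Lemma \ref{side}, and $R_j+2q_j>\log(d_j2^{q_j})$. Lemma \ref{high} for $\N_q$ gives $R+2q\in\cid(\N_q)$.

Parts (a) and (b) now follow from Lemmas \ref{high} and \ref{coh}. For (c), Lemmas \ref{trans} and \ref{cq} give
\[
C(W)\subseteq\simcid(W)\subseteq\cid(W)\subseteq\amcid(W)=\cea(W)\subseteq C(W).\qedhere
\]
\end{proof}

\begin{corollary}[Dephasing channels]
Suppose that $\N(\ket{x}\bra{x'})=c_{xx'}\ket{x}\bra{x'}$ in the product basis. Suppose also that for each $j$ there are $x,x'$ with $x_j\ne x_j'$ and $c_{xx'}\ne0$. Then $\cid(\N)=\cea(\N)$.
\end{corollary}

\begin{proof}
We check that $\N$ is coherent. Let $X=(X_1,\dots,X_s)$ be the outcome of measuring all $k$ inputs in the product basis. The environment can be prepared from $X$, and $X$ can be obtained by measuring $B^k$. With $T=[s]\setminus\{j\}$,
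\[
I(M_j;E^kM_T)\le I(M_j;XM_T)=I(M_j;X_j)\le I(M_j;B^k).
\]
By purity, the first and last terms sum to $2H(M_j)$. Hence $I(M_j;B^k)\ge H(M_j)$.

For strictness, take $k=1$. Let $\varphi_j$ be maximally entangled in the given basis, and let the other senders use uniform superpositions. Then $\omega_{M_jB}$ is isometric to the state $\hat c=(c_{xx'})/\prod_id_i$. The marginal $\omega_B$ is the pinching of $\hat c$ in $x_j$. By assumption this pinching changes $\hat c$, so it strictly increases the entropy. Thus $H(B)>H(M_jB)$, which is the strict inequality.
\end{proof}

For example, the collective phase-flip channel applies the Pauli operator $Z\otimes Z$ to two qubits with probability $p$. It satisfies the corollary for every $p$, and its entanglement-assisted region is computed in \cite[Sec.~IV]{HDW}. Its identification capacity region is therefore
\[
0\le R_1,R_2\le2,\qquad R_1+R_2\le4-h(p),
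\]
where $h$ is the binary entropy. Its unassisted transmission region is only the square $[0,1]^2$.

\begin{corollary}[Sum capacity at low noise]
If the largest sum rate in $\cea(\N)$ exceeds $2\sum_j\log d_j-\min_j\log d_j$, then it is also the largest sum rate in $\cid(\N)$. When all $d_j\ge2$, this applies to every channel in a neighbourhood of the noiseless one.
\end{corollary}

\begin{proof}
Every point of $\cea(\N)$ has $R_j\le2\log d_j$, by (\ref{basic}). A point of largest sum rate therefore has $R_j>\log d_j$ for all $j$, and Theorem \ref{main}(a) applies. For maximally entangled inputs on one use, the sum rate $I_{[s]}$ is attained in (\ref{polytope}). It is continuous in the channel and equals $2\sum_j\log d_j$ for the noiseless channel.
\end{proof}

\end{document}
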